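# Density Approximations for High-Dimensional Diffusions: Sharp Error Bounds for the Itô-Taylor Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Chen and Wan proved that, for bounded and uniformly elliptic coefficients, their Itô-Taylor expansion of sufficiently high order converges uniformly to the transition density as the observation interval $\Delta$ shrinks, the dimension $m$ being fixed. We determine how the error depends on $m$. Suppose that the coefficients are smooth and elliptic near the starting point and obey operator-norm derivative bounds at a length scale $\rho$. When $m^2\Delta/\rho^2$ is small, the $J$-th order expansion has total variation error at most $C_J(m^2\Delta/\rho^2)^{(\lfloor J/2\rfloor+1)/2}$, where $C_J$ depends only on $J$. The same bound holds in every $L^r$ norm, $1\le r\le\infty$, relative to the norm of the leading Gaussian term. It holds near the starting point, and on the whole state space if the derivative bounds hold everywhere. For $r=1$ and $r=\infty$, examples attain it up to a constant in every dimension $m\ge2$. An exponentiated form of the expansion, of sufficiently high order, remains accurate when $m^{1+a}\Delta/\rho^2\to0$ for a given $a>0$. No formula built from derivatives at the starting point is accurate over the whole class when $m\Delta/\rho^2$ stays constant.

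## 1 Introduction

Likelihood inference for a discretely observed diffusion needs a substitute for the unknown transition density. Since Aït-Sahalia (2002; 2008), the usual substitute has been an expansion in the observation interval $\Delta$. Yang, Chen and Wan (2017) obtained one, denoted by $p^{(J)}$, by applying the generator repeatedly to a Gaussian kernel. Their main result, Theorem 2, says that $p^{(J)}-p\to0$ uniformly as $\Delta\to0$ if $J>2m-1$ and the coefficients are smooth, bounded and uniformly elliptic. Its constants depend on the dimension $m$ in an unspecified way. The theorem therefore does not say how often a large system must be observed for the expansion to be reliable.

This paper answers that question in three steps. First, we bound the error in all $L^r$ norms with a constant that depends only on $J$. The small parameter is $m^2\Delta$, and the hypotheses are local except where a global $L^r$ bound with $r>1$ is wanted. The theorem of Yang et al. (2017) follows as a corollary, under weaker assumptions. Second, we show that the same coefficients, rearranged in an exponent, approximate the log-density in dimensions up to nearly $1/\Delta$. This yields a finite-sample bound on the log-likelihood. Third, we prove lower bounds. They show that the rate in the first result is exact in both $m$ and $\Delta$, and that the range of dimensions in the second is nearly the largest possible.

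Much is known in fixed dimension. Li (2013) obtained a remainder $O(\Delta^{(K+1-m)/2})$ for an expansion of order $K$. Yang et al. (2019), the published version of the 2017 paper, proved such a bound for a rearrangement of $p^{(J)}$ called the delta expansion, and Chen et al. (2025) showed that the two expansions agree. Nguyen (2026) extended the bound to linearly growing drifts and arbitrary starting points, and Iguchi and Beskos (2025) treated hypo-elliptic models. Pagliarani and Pascucci (2017) justified related expansions under local ellipticity. We claim no novelty for the power of $\Delta$ at fixed $m$, or for localization as such. What is new is the exact dependence on $m$, which these results leave open. The closest dimension-dependent estimate known to us is that of Xu et al. (2026), who compare a heat kernel on a manifold with one Gaussian step, with constants polynomial in the dimension.

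Our results parallel recent work on Laplace integrals in dimension $d$ with large parameter $n$. Katsevich (2024) identified $d^2/n$ as the small parameter of the Laplace expansion. Katsevich and Katsevich (2026) went beyond that range by expanding the logarithm. We borrow from these papers the use of operator norms, of Gaussian concentration, and of the logarithm. Their integrand is given explicitly, whereas our density is known only through the Kolmogorov equation. We enclose it between an explicit subsolution and supersolution whose constants are free of $m$. Comparison arguments for asymptotic series are classical in fixed dimension; see Fleming and Souganidis (1986).

Section 2 states the density bounds, Section 3 treats the likelihood, and Section 4 gives the lower bounds. The Appendix contains the global assumptions, the lemmas and all proofs.

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $B_\delta$ for the open ball of radius $\delta$ about the origin. The norm $\|\cdot\|_r$ is that of $L^r(\mathbb R^m)$, and $\|\cdot\|_{TV}$ is the total variation norm, equal to $\|\cdot\|_1$ for densities. The vector $G$ is standard normal in $\mathbb R^m$, with density $\phi$ and Hermite polynomials $H_h$. The linear map $\mathsf H$ sends $\zeta^h$ to $H_h$, so that $\mathsf HF(z)=\mathbb EF(z+iG)$.

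## 2 The Itô-Taylor Expansion in Arbitrary Dimension

### 2.1 The Model

Let $X$ be a continuous solution, with values in $D\subset\mathbb R^m$, of
$$dX(s)=\mu(s,X(s))\,ds+\sigma(s,X(s))\,dW(s),\qquad X(t)=x.$$
Let $\mathcal L$ be its generator and $\nu=\sigma\sigma^\top$. The coefficients may depend on a parameter $\theta\in\Theta$, which we usually suppress. Put
$$\nu_0=\nu(t,x),\qquad \Delta=t'-t,\qquad z=(\Delta\nu_0)^{-1/2}(x'-x).$$
Where the coefficients are smooth and $\nu$ is positive definite, $X(t')$ has a continuous density $p=p(t',x'|t,x)$, by hypoellipticity of the forward equation.

For a scalar, vector or matrix function $F$ on $Q=[0,1]\times\overline B_1$, define
$$|F|_L=\max_{j+k\le L}\ \sup_Q\ \sup_{|v_1|=\dots=|v_k|=1}|\partial_s^j\partial_{v_1}\cdots\partial_{v_k}F|.$$
Given $\rho>0$, let $\mathcal E_\delta(t,x)$ be the ellipsoid $x+\rho\,\nu(t,x)^{1/2}B_\delta$.

**Definition 1.** The point $(t,x)$ is *$(\rho,L)$-regular* if $\nu_0$ is positive definite, the closure of $\mathcal E_1(t,x)$ lies in $D$, and the functions
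$$a(s,y)=\nu_0^{-1/2}\,\nu\Big(t+\frac{\rho^2s}m,\,x+\rho\nu_0^{1/2}y\Big)\,\nu_0^{-1/2},\qquad b(s,y)=\frac\rho m\,\nu_0^{-1/2}\,\mu\Big(t+\frac{\rho^2s}m,\,x+\rho\nu_0^{1/2}y\Big)$$
are $C^\infty$ on $Q$, with $|a-I|_L\le1$ and $|b|_L\le1$.

Every interior point near which the coefficients are smooth and $\nu$ is positive definite is regular for some $\rho$. This covers the OU, CIR, Heston and GARCH models used by Yang et al. (2017), none of which has bounded coefficients.

The radius need not shrink with $m$. Suppose that $\Lambda^{-1}I\le\nu\le\Lambda I$ on $\mathbb R^m$, and that the time and directional derivatives of order at most $L$ are bounded by $\Lambda$ for $\nu$ and by $\Lambda m$ for $\mu$. Then all points are regular with a radius depending only on $\Lambda$ and $L$.

### 2.2 Heuristic Idea

This subsection is only motivation. In the variables of Definition 1, the generator is $\frac1{2m}\operatorname{tr}(a\nabla^2)+b\cdot\nabla$. Every trace now carries a factor $1/m$ and is controlled by an operator norm. The equation for $m^{-1}\ln p$ thus admits dimension-free estimates.

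With $\eta=\sqrt\Delta/\rho$, this suggests that the $k$-th correction to the log-density has size $\eta^km^{(k+2)/2}$ in the typical region $|z|\approx\sqrt m$. For $k\ge2$ this is at most $(m\eta)^k$. The first correction can be as large as $m^{3/2}\eta$. However, it is odd in $z$ and its gradient has size $m\eta$, so it is usually of size $m\eta$ as well.

### 2.3 Error Bounds for the Transition Density

Let $q(t',x'|s,y)$ be the $N(y,(t'-s)\nu_0)$ density at $x'$, and write $q=q(t',x'|t,x)$. The Itô-Taylor expansion is
$$p^{(J)}=\sum_{N=0}^J\frac{\Delta^N}{N!}(\partial_s+\mathcal L)^Nq(t',x'|s,y)\Big|_{(s,y)=(t,x)}=q\sum_{N=0}^J\mathsf HW_N(z),$$
where
$$W_N(\zeta)=\frac{\Delta^N}{N!}(\partial_s+\mathcal L)^N\exp\Big(\zeta\cdot(\Delta\nu_0)^{-1/2}(y-x)-\frac{s-t}{2\Delta}|\zeta|^2\Big)\Big|_{(s,y)=(t,x)}.$$
The second form follows from the Fourier representation of $q$, and is formula (14) of Yang et al. (2017). Put
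$$K_J=\lfloor J/2\rfloor+1.$$

**Theorem 1.** *For every $J\ge1$ there are $c_0,c,C>0$, depending only on $J$, with the following property. Let $(t,x)$ be $(\rho,2J+6)$-regular, let $m^2\Delta\le c\rho^2$, and set $\mathcal E=\mathcal E_{c_0}(t,x)$.*

*(i) For all $1\le r\le\infty$,*
$$\|p\,\mathbf 1_{\mathcal E}-p^{(J)}\|_r\le C\Big(\frac{m^2\Delta}{\rho^2}\Big)^{K_J/2}\|q\|_r.\tag{1}$$

*(ii) With no further assumption, $\|\mathrm{Law}(X(t'))-p^{(J)}dx'\|_{TV}\le C(m^2\Delta/\rho^2)^{K_J/2}$.*

*(iii) If all points of $[t,t']\times D$ are $(\rho,2J+6)$-regular, then (1) holds without the indicator.*

For $r=\infty$ the normalization is $\|q\|_\infty=(2\pi\Delta)^{-m/2}(\det\nu_0)^{-1/2}$, so no factor exponential in $m$ is hidden in (1). In fixed dimension, polynomial growth conditions can replace the hypothesis of (iii).

**Corollary 1.** *Fix $m$, $J\ge1$, $T>0$ and a compact set $D^c$. Under Assumption A.1, as $\Delta\to0$,*
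$$\sup_{(t,x,x',\theta)\in[0,T]\times D^c\times D\times\Theta}|p^{(J)}-p|=O\big(\Delta^{(K_J-m)/2}\big).$$

The exponent is positive exactly when $J>2m-1$. Hence Corollary 1 contains Theorem 2 of Yang et al. (2017).

To reach larger dimensions, we regroup the terms. Let $T_{N,k}$ be the image under $\mathsf H$ of the homogeneous part of $W_N$ of degree $2N-k$. It equals $\Delta^{k/2}$ times a polynomial in $z$ that does not involve $\Delta$. It vanishes for $N>2k$, by Lemma 2 of Yang et al. (2017) or Lemma 4 below. Define $P_k$ and $S_k$ by
$$P_k=\sum_{N\le2k}T_{N,k},\qquad \sum_{k\ge1}v^kS_k=\ln\Big(\sum_{k\ge0}v^kP_k\Big),$$
as formal series in $v$. Thus $P_0=1$, $S_1=P_1$ and $S_2=P_2-P_1^2/2$.

**Theorem 2.** *For every $K\ge0$ there are $c_0,c,C>0$, depending only on $K$, with the following property. Let $(t,x)$ be $(\rho,K+5)$-regular and let $m\Delta\le c\rho^2$. Set $\mathcal E=\mathcal E_{c_0}(t,x)$ and*
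$$\tilde p^{(K)}=q\exp(S_1+\dots+S_K)\,\mathbf 1_{\mathcal E}.$$
*Then for all $x'\in\mathcal E$,*
$$|\ln p-\ln\tilde p^{(K)}|\le C(m+|z|^2)\Big(\frac{(m+|z|^2)\Delta}{\rho^2}\Big)^{(K+1)/2}.\tag{2}$$
*If also $m(m\Delta/\rho^2)^{(K+1)/2}\le1$, then*
$$\|\mathrm{Law}(X(t'))-\tilde p^{(K)}dx'\|_{TV}\le C\,m\Big(\frac{m\Delta}{\rho^2}\Big)^{(K+1)/2}.\tag{3}$$

If $m^{1+a}\Delta/\rho^2\to0$ and $K+1\ge2/a$, the right side of (3) tends to zero.

## 3 Approximate Maximum Likelihood Estimator

Suppose that $X$ is observed at $t_i=i\Delta$, $0\le i\le n$, under the parameter $\theta_0$. Let
$$\ell_n(\theta)=\sum_{i=1}^n\ln p(t_i,X(t_i)|t_{i-1},X(t_{i-1});\theta),$$
and define $\tilde\ell_n^{(K)}$ in the same way from $\tilde p^{(K)}$.

**Theorem 3.** *Let Assumption A.2 hold. Let $0<\alpha<1$ and $M=\Lambda(m+\ln(n/\alpha))$. There are $c,C>0$, depending only on $K$, such that if $M\Delta\le c\rho^2$, then with probability at least $1-\alpha$,*
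$$\sup_{\theta\in\Theta}|\tilde\ell^{(K)}_n(\theta)-\ell_n(\theta)|\le e_n:=C\,nM\Big(\frac{M\Delta}{\rho^2}\Big)^{(K+1)/2}.$$
*On the same event, every maximizer $\tilde\theta_n$ of $\tilde\ell_n^{(K)}$ satisfies $\ell_n(\tilde\theta_n)\ge\sup_\Theta\ell_n-2e_n$.*

The sample size, the dimension and the number of parameters may all grow. In fixed dimension, Nguyen (2026) uses a uniform approximation of this kind to derive the limit law of the exact MLE. We do not study that limit law for growing $m$.

## 4 Examples and Lower Bounds

### 4.1 Models

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. In each model, $D=\mathbb R^m$, $\mu=0$, $\sigma=\nu^{1/2}$ and $(t,x)=(0,0)$.

**Model 1 (dense volatility interaction).** Let $\nu(x)=I+\kappa\chi(|x|^2)\Upsilon(x,\cdot,\cdot)$. Here $\Upsilon$ is a symmetric trilinear form with operator norm at most $1$ and Hilbert–Schmidt norm at least $c_1m$, for an absolute constant $c_1>0$. The proof of Theorem 4 shows that such a form exists.

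**Model 2 (one volatility factor).** For $m\ge2$, let $\nu(x)=\operatorname{diag}\big(1,(1+\kappa x_1\chi(x_1^2))I_{m-1}\big)$.

**Model 3 (flat perturbation).** Let $\nu(x)=\psi(|x|^2)I$, where $\psi(v)=1+\kappa\chi(v)e^{-1/v}$ and $\psi(0)=1$.

In each case the directional derivatives of $(\nu-I)/\kappa$ are bounded independently of $m$. Given $L$, we may therefore fix $\kappa=\kappa(L)>0$ so that all points are $(1,L)$-regular in every dimension. The models also satisfy the assumptions of Yang et al. (2017).

### 4.2 Sharpness of the Density Approximations

**Theorem 4.** *Let $J\ge1$ and $L=2J+6$. There is $c>0$, depending only on $J$, such that whenever $m^2\Delta\le c$:*

*(i) in Model 1, $\|p-p^{(J)}\|_1\ge c\,(m^2\Delta)^{K_J/2}$;*

*(ii) in Model 2, $\|p-p^{(J)}\|_\infty\ge c\,(m^2\Delta)^{K_J/2}\|q\|_\infty$.*

*Furthermore, fix any $L$ and $\tau>0$, and let $m\to\infty$ with $m\Delta=\tau$.*

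*(iii) Consider any approximation determined by $\Delta$ and the derivatives of all orders of $\mu,\nu$ at the starting point. The larger of its total variation errors for Model 3 and for Brownian motion has lower limit at least $1$.*

Thus, for small $m^2\Delta/\rho^2$ and $m\ge2$, the worst-case error in Theorem 1(iii) is known up to a factor depending only on $J$, for $r=1$ and $r=\infty$. Part (ii) also shows that the condition $J>2m-1$ cannot be weakened when $m\ge2$.

## 5 Conclusion

Under operator-norm bounds at scale $\rho$, the worst-case accuracy of the Itô-Taylor expansion is governed by $m^2\Delta/\rho^2$. Exponentiating the expansion extends its range almost to $m\Delta\approx\rho^2$, where all formulas based on derivatives at the starting point can fail. Models with special structure may have smaller errors. We have not tracked the dependence of the constants on the order.

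## A The Assumptions and Proofs

### A.1 The Assumptions

Theorems 1 and 2 use only Definition 1. The following conditions are used in Corollary 1 and Theorem 3, respectively.

**Assumption A.1.** $D=\mathbb R^m$, the coefficients $\mu,\nu$ are smooth in $(t,x)$, and $\nu$ is positive definite. Uniformly in $\theta$ and on bounded time intervals, $|\mu|+|\sigma|$ grows at most linearly in $x$, while $\nu^{-1}$ and each derivative of $\mu$ and $\nu$ grow at most polynomially.

The assumptions of Yang et al. (2017) imply Assumption A.1. In particular, they force $D=\mathbb R^m$. Indeed, by Girsanov's theorem and a time change, a coordinate with bounded drift and uniformly positive variance reaches every level with positive probability, so no finite boundary is unattainable.

**Assumption A.2.** For every $\theta$, all points of $[0,\infty)\times D$ are $(\rho,K+5)$-regular, with a common $\rho$. For some $\Lambda\ge1$, we have $\nu(t,x;\theta_0)\le\Lambda\nu(t,x;\theta)$ for all $t,x,\theta$.

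### A.2 Technical Lemmas

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the order of expansion and may change from line to line. Put
$$\eta=\sqrt\Delta/\rho,\qquad\tau=m\eta^2,\qquad\varepsilon=m\eta,$$
so that $\tau\le\varepsilon^2$. On $Q$, the process $Y(s)=\rho^{-1}\nu_0^{-1/2}(X(t+\rho^2s/m)-x)$ has generator
$$\mathcal A=\tfrac1{2m}\operatorname{tr}(a\nabla^2)+b\cdot\nabla.$$
The point $(t',x')$ corresponds to $(s,y)=(\tau,\eta z)$. The density $q$ corresponds to $g_\tau$, where $g_s(y)=(m/2\pi s)^{m/2}e^{-m|y|^2/2s}$. We write $A=a-I$, so that $|A|\le s+|y|$. The adjoint of $\mathcal A$ is
$$\mathcal A^*=\tfrac1{2m}\operatorname{tr}(a\nabla^2)+\beta\cdot\nabla+m\gamma,\qquad\beta=\tfrac1m\operatorname{div}a-b,\quad\gamma=\tfrac1{2m^2}\operatorname{div}\operatorname{div}a-\tfrac1m\operatorname{div}b.$$

The following observation is the source of the dimension-free constants. The norms $|\cdot|_L$ are submultiplicative, up to a factor depending on $L$, under scalar, inner and matrix products. The operations $\partial_s$, $m^{-1}\operatorname{div}$ and the gradient of a scalar cost one derivative. The Hessian costs two, and $m^{-1}\operatorname{tr}$ costs none. No power of $m$ appears, because $m^{-1}\operatorname{tr}$ and $m^{-1}\operatorname{div}$ are averages of $m$ directional terms. In particular, $|\beta|_{L-1}\le2$ and $|\gamma|_{L-2}\le2$.

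We use three standard Gaussian inequalities (Janson, 1997; Boucheron et al., 2013).

- **Hypercontractivity.** If $F$ lies in the $d$-th Wiener chaos and $r\ge1$, then $\|F(G)\|_{L^r}\le r^{d/2}\|F(G)\|_{L^2}$. Consequently, any two Gaussian $L^r$ norms with $1\le r<\infty$ are equivalent on polynomials of bounded degree, uniformly in $m$.
- **Poincaré inequality.** $\operatorname{Var}F(G)\le\mathbb E|\nabla F(G)|^2$.
- **Concentration.** If $F$ is $1$-Lipschitz and $\mathbb EF(G)=0$, then $\mathbb Ee^{vF(G)}\le e^{v^2/2}$ for all real $v$.

**Lemma 1.** *Let $(t,x)$ be regular, let $2\tau\le\delta\le1/2$, and let $s_0$ be a stopping time. On $\{s_0\le\tau,\ |Y(s_0)|\le1/2\}$,*
$$\mathbb P\Big(\sup_{s_0\le s\le\tau}|Y(s)-Y(s_0)|\ge\delta\ \Big|\ \mathcal F_{s_0}\Big)\le5^me^{-m\delta^2/64\tau}.$$

*Proof.* Stop the process when the displacement reaches $\delta$. The drift contributes at most $\tau\le\delta/2$, so the martingale part must reach norm $\delta/2$. The unit sphere has a $1/2$-net with at most $5^m$ points, and the projection on one of them must reach $\delta/4$. Each projection has quadratic variation at most $2\tau/m$. The exponential martingale inequality gives the claim. ∎

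Give $s$ weight $2$ and each $y_i$ weight $1$. For a function $U(s,y)$, let $V[U]=g_s\,e^{mU/s}$.

**Lemma 2.** *Let $K\ge0$ and let $(t,x)$ be $(\rho,K+5)$-regular. Put $l=K+3$, $\lambda=2l(l-1)$ and $\omega=(\lambda s+|y|^2)^{1/2}$. There are polynomials $U_j$, $3\le j\le K+2$, homogeneous of weight $j$ and with $|U_j|_{K+5}\le C$, and constants $C_*,\delta_K>0$ depending only on $K$, such that*
$$U^\pm=\sum_jU_j\pm C_*\omega^l,\qquad V^\pm=V[U^\pm]$$
*satisfy, for $0<s\le\delta_K$ and $|y|\le\delta_K$,*
$$\pm(\partial_s-\mathcal A^*)V^\pm\ge0,\qquad|U^\pm|\le(s+|y|^2)/4.\tag{4}$$
*On this ball, $V^\pm(s,y)\,dy$ converges weakly to the unit mass at the origin as $s\downarrow0$.*

*Proof.* With $\Psi=U-|y|^2/2$, direct differentiation gives
$$(\partial_s-\mathcal A^*)V[U]=ms^{-2}\,V[U]\,(\mathcal MU-\mathcal N[U]),$$
where
$$\mathcal MU=s\partial_sU+y\cdot\nabla U-U-\tfrac s{2m}\operatorname{tr}\nabla^2U,$$
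$$\mathcal N[U]=\tfrac12|\nabla U|^2+\tfrac12\nabla\Psi^\top A\nabla\Psi+\tfrac s{2m}\operatorname{tr}(A\nabla^2\Psi)+s\beta\cdot\nabla\Psi+s^2\gamma.$$

Consider $\mathcal M$ on homogeneous polynomials of weight $j\ge3$. Its first three terms multiply a monomial of degree $i$ in $s$ and $k$ in $y$ by $i+k-1\ge1$. Its last term preserves the weight and lowers $k$ by two. A finite Neumann series therefore inverts $\mathcal M$, with a norm bounded independently of $m$.

Let $[F]_j$ denote the part of weight $j$ in the Taylor series of $F$ at the origin. Suppose that $U$ contains only weights $\ge3$. Since $A(0,0)=0$, we have $[\mathcal N[U]]_j=0$ for $j<3$, and $[\mathcal N[U]]_j$ involves only the parts of $U$ of weight less than $j$. Define recursively
$$U_j=\mathcal M^{-1}\big[\mathcal N[U_3+\dots+U_{j-1}]\big]_j,\qquad U=U_3+\dots+U_{K+2}.$$
The observation above bounds the $U_j$ and gives $|\mathcal MU-\mathcal N[U]|_l\le C$. This residual has no Taylor terms of weight below $l$. By Taylor's theorem,
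$$|\mathcal MU-\mathcal N[U]|\le C_1\omega^l.$$

Next, $|\nabla\omega^l|\le l\omega^{l-1}$ and $|\nabla^2\omega^l|\le l(l-1)\omega^{l-2}$. By the choice of $\lambda$,
$$\mathcal M\omega^l\ge\omega^{l-2}\Big[\Big(\frac l2-\frac54\Big)\lambda s+(l-1)|y|^2\Big]\ge\frac{\omega^l}4.$$
For $\omega\le1$ we have $|\nabla U|\le C\omega^2$, $|\nabla\Psi|+|A|\le C\omega$ and $s\le\omega^2$. Since $2l-2\ge l+1$, it follows that
$$|\mathcal N[U^\pm]-\mathcal N[U]|\le C(C_*+C_*^2)\omega^{l+1}.$$
Take $C_*=8C_1$ and then $\delta_K$ small. This proves the first part of (4). The second follows from $|U^\pm|\le C\omega^3$ after decreasing $\delta_K$.

For the last assertion, substitute $y=\sqrt s\,w$. Then $mU^\pm/s\to0$ for each $w$, and (4) gives a Gaussian dominating function. ∎

Define $S_k^*(z)=\eta^kU_{k+2}(m,z)$ for $1\le k\le K$. By homogeneity, $mU(\tau,\eta z)/\tau=\sum_kS_k^*(z)$. Moreover, $S_1^*$ is odd, and
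$$|S_k^*|\le C\eta^k(m+|z|^2)^{(k+2)/2},\qquad|\nabla S_1^*|\le C\eta(m+|z|^2).\tag{5}$$
Put $\bar\delta=\min(\delta_K,\delta_0/10,1/8)$.

**Lemma 3.** *Let $(t,x)$ be $(\rho,K+5)$-regular and let $0<\delta\le\bar\delta$. The following hold for $\tau\le c$, with constants depending only on $K$ and $\delta$.*

*(a) Whatever the initial value $Y(0)$, the density of $Y(\tau)$ on $B_{\delta/4}$ is at most*
$$C^mg_\tau(0)\,\mathbb P\big(\min_{s\le\tau}|Y(s)|\le\delta/2\big).$$

*(b) If $Y(0)=0$ and $\eta|z|\le\delta/32$, then*
$$\ln(p/q)=\sum_{k=1}^KS_k^*+R,\qquad|R|\le C\eta^{K+1}(m+|z|^2)^{(K+3)/2}.\tag{6}$$

*Proof.* **Step 1: the killed process.** Take $0\le f\in C_c^\infty(B_{\delta/4})$. Let $u\ge0$ solve $(\partial_s+\mathcal A)u=0$ on $[0,\tau]\times B_\delta$, with $u(\tau,\cdot)=f$ and zero lateral values. The coefficients and the boundary are smooth, the operator is uniformly parabolic there, and all compatibility conditions hold. Hence $u$ exists and is smooth up to the boundary (Ladyženskaja et al., 1968, Theorem IV.5.2).

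If $\mathbf n$ is the outward normal, Green's formula gives
$$\frac d{ds}\int_{B_\delta}uV=\int_{B_\delta}u\,(\partial_s-\mathcal A^*)V-\frac1{2m}\int_{\partial B_\delta}V\,\mathbf n^\top a\nabla u,\tag{7}$$
and $\mathbf n^\top a\nabla u\le0$ on the boundary. For $V=V^+$, the right side of (7) is nonnegative.

For $|y|=\delta$ and $s\le\tau\le\delta^2/2$, (4) gives
$$V^-\le e_0:=g_\tau(0)\,e^{m/4-m\delta^2/4\tau}.$$
Since $|\gamma|\le2$, the function $V=V^--e_0e^{2ms}$ is a subsolution that is nonpositive on the lateral boundary. For this $V$, the right side of (7) is nonpositive. Integrating (7) in both cases, and letting the lower time limit tend to zero, yields
$$\int f\,\big(V^-(\tau,\cdot)-e_0e^{2m\tau}\big)\le u(0,0)\le\int f\,V^+(\tau,\cdot).\tag{8}$$

**Step 2: other starting points.** Let $s_*<\tau\le1/8$ and $|y_*|\le\delta/2$. The eigenvalues of $a_*=a(s_*,y_*)$ lie in $[3/4,5/4]$. By the chain rule, the corresponding point in the original variables is $(\rho/4,5)$-regular. Its normalized variables are $16(s-s_*)$ and $4a_*^{-1/2}(y-y_*)$.

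Apply Lemma 2 with $K=0$ at that point. As $\delta\le\delta_0/10$, the resulting supersolution is valid on $(s_*,\tau]\times\overline B_\delta$ once $16\tau\le\delta_0$. Then (7) and (4) give
$$u(s_*,y_*)\le C^mg_{\tau-s_*}(0)\int f(y)\exp\Big(-\frac{m|y-y_*|^2}{8(\tau-s_*)}\Big)dy.\tag{9}$$
If $|y_*|=\delta/2$, then $|y-y_*|\ge\delta/4$ on the support of $f$. The function $v^{-m/2}e^{-m\delta^2/128v}$ increases for $v\le\delta^2/64$. For small $\tau$ we therefore have
$$u(s_*,y_*)\le e_1\int f,\qquad e_1:=g_\tau(0)\,e^{-m\delta^2/256\tau}.\tag{10}$$

**Step 3: returns to the ball.** Let $s_0$ be the first time at which $|Y|\le\delta/2$. Let $s_i'$ be the first exit from $B_\delta$ after $s_i$, and let $s_{i+1}$ be the next time at which $|Y|\le\delta/2$. If $f(Y(\tau))>0$, then $\tau\in[s_i,s_i')$ for exactly one $i$. Itô's formula on these intervals gives
$$\mathbb Ef(Y(\tau))=\sum_{i\ge0}\mathbb E\big[u(s_i,Y(s_i));\ s_i\le\tau\big].$$
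By Lemma 1, $\mathbb P(s_i\le\tau)\le2^{-i}\,\mathbb P(s_0\le\tau)$. Use (9) when $s_i=0$ and (10) otherwise. This proves (a).

If $Y(0)=0$, the term $i=0$ is controlled by (8), and the other terms add at most $e_1\int f$. Also $e_0e^{2m\tau}\le e_1$ for small $\tau$. The density of $Y(\tau)$ on $B_{\delta/4}$ thus lies between $V^--e_1$ and $V^++e_1$. For $|y|\le\delta/32$, (4) gives
$$V^\pm(\tau,y)\ge g_\tau(0)\,e^{-m/4-3m\delta^2/4096\tau}.$$
Hence $e_1/V^\pm\le e^{-cm/\tau}\le1/2$. Taking logarithms gives $|R|\le C_*m\omega^l/\tau+2e^{-cm/\tau}$. Since $m/\tau=\eta^{-2}$, this is (6). ∎

Take $\delta=\bar\delta$ in (6). By (5) and (6), we can fix $c_0\le\bar\delta/32$ so small that
$$\sum_k|S_k^*|+|R|\le C\eta|z|^3\le|z|^2/8\qquad\text{for }4\sqrt m<|z|<c_0/\eta.\tag{11}$$
From now on $\mathcal E=\{\eta|z|<c_0\}$, and $\tau$ is so small that $\mathcal E$ contains $\{|z|\le4\sqrt m\}$. Lemma 1 gives
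$$\mathbb P(X(t')\notin\mathcal E)\le e^{-cm/\tau}\le C\eta^{K+1}.\tag{12}$$

For a function $F$ of $z$, put $\|F\|_{(r)}=\|qF\|_r/\|q\|_r$. For finite $r$,
$$\|F\|_{(r)}^r=\mathbb E|F(G/\sqrt r)|^r.$$
The bounds below are uniform in $r$, and the case $r=\infty$ follows by letting $r\to\infty$.

**Lemma 4.** *$T_{N,k}=0$ for $N>2k$. If $(t,x)$ is $(\rho,L)$-regular with $L\ge2N-2$, then $\|T_{N,k}\|_{(r)}\le C_N\varepsilon^k$ for all $1\le r\le\infty$.*

*Proof.* Conjugating $\partial_s+\mathcal A$ by $e^{m(\xi\cdot y-s|\xi|^2/2)}$ gives the operator
$$\mathcal D=\partial_s+\mathcal A+a\xi\cdot\nabla+m\big(b\cdot\xi+\tfrac12\xi^\top A\xi\big).$$
We have $W_N(\zeta)=\tau^N\mathcal D^N1/N!$, evaluated at $(s,y)=(0,0)$ and $\xi=\zeta/\varepsilon$. Write, as formal series,
$$\sum_{N\ge0}\frac{v^N}{N!}\mathcal D^N1=\exp\Big(m\sum_{N\ge1}v^N\Phi_N\Big).$$
Differentiation in $v$ shows that $\Phi_1=b\cdot\xi+\frac12\xi^\top A\xi$ and
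$$(N+1)\Phi_{N+1}=(\partial_s+\mathcal A+a\xi\cdot\nabla)\Phi_N+\tfrac12\sum_{i+j=N}\nabla\Phi_i^\top a\nabla\Phi_j.\tag{13}$$
By induction, $\Phi_N$ has degree at most $N+1$ in $\xi$, and $|\Phi_N|_{L-2N+2}\le C$ for $|\xi|\le1$.

Let $\Phi_{N,d}$ be the part of $\Phi_N(0,0;\cdot)$ of degree $d$. Note that $\Phi_{1,2}=0$. Then
$$\sum_Nv^NW_N=\exp\Big(\sum_{N,d}v^N\Gamma_{N,d}\Big),\qquad\Gamma_{N,d}(\zeta)=m^{1+N-d}\eta^{2N-d}\Phi_{N,d}(\zeta).\tag{14}$$
For each nonzero $\Gamma_{N,d}$, the number $k=2N-d$ satisfies $k\ge1$ and $N\le k+1\le2k$. Both $N$ and $k$ add under multiplication, which proves the first assertion. The equality $N=2k$ holds only for $\Gamma_{2,3}$, so
$$T_{2k,k}=\mathsf H\big[\Gamma_{2,3}^k\big]/k!.\tag{15}$$

We have $|\Phi_{N,d}(\zeta)|\le C|\zeta|^d$, and polarization gives $|\nabla\Phi_{N,d}(\zeta)|\le C|\zeta|^{d-1}$. Use the first bound for even $d$. For odd $d$ the Gaussian mean is zero, so the Poincaré inequality applies. In both cases, $\|\Phi_{N,d}(G)\|_{L^2}\le Cm^{\lfloor d/2\rfloor}$. Therefore
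$$\|\Gamma_{N,d}(G)\|_{L^2}\le Cm^{1+\lfloor k/2\rfloor}\eta^k\le C\varepsilon^k.$$
Let $F$ be the part of $W_N$ of degree $d=2N-k$. By (14), Hölder's inequality and hypercontractivity, $\|F(G)\|_{L^2}\le C\varepsilon^k$.

It remains to bound $\|\mathsf HF\|_{(r)}$. With $\Pi=\frac12\operatorname{tr}\nabla^2$, we have $\mathsf H=e^{-\Pi}$. The polynomials $F_j=\mathsf H[\Pi^jF/j!]$ sum to $F$, and $F_j$ lies in the chaos of order $d-2j$. Commuting $\Pi$ with a dilation gives
$$(\mathsf HF)(vz)=\sum_j(v^2-1)^jv^{d-2j}F_j(z).$$
Take $v=r^{-1/2}$. The factor $v^{d-2j}$ cancels the hypercontractive constant of $F_j$. Hence
$$\|\mathsf HF\|_{(r)}\le\sum_j\|F_j(G)\|_{L^2}\le(d+1)\|F(G)\|_{L^2}.\qquad∎$$

**Lemma 5.** *Let $K\ge1$ and let $(t,x)$ be $(\rho,K+5)$-regular. Then $S_k^*=S_k$ for $k\le K$. If $\varepsilon\le c$, then for all $1\le r\le\infty$,*
$$\Big\|\mathbf 1_{\mathcal E}\,p/q-\sum_{k=0}^KP_k\Big\|_{(r)}\le C\varepsilon^{K+1}.$$

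*Proof.* Let $E_k$ be the coefficient of $v^k$ in $\exp(\sum_jv^jS_j^*)$, and put $Z=\mathbf 1_{\mathcal E}\,p/q-\sum_{k\le K}E_k$. On $\mathcal E$, the function $Z$ is the Taylor remainder after order $K$, evaluated at $v=1$, of
$$F(v)=\exp\Big(\sum_{k\le K}v^kS_k^*+v^{K+1}R\Big).$$

**Step 1: the region $|z|\le4\sqrt m$.** Let $\bar S$ be $S_1^*/\varepsilon$ composed with the projection onto this ball. It is odd, and it is $C$-Lipschitz on $\mathbb R^m$ by (5). In the ball, (5) and (6) give $|S_k^*|\le C\varepsilon^k$ for $k\ge2$ and $|R|\le C\varepsilon^{K+1}$. For $j\ge1$ and $0\le v\le1$, the $j$-th derivative of $\ln F$ is thus at most $C\varepsilon^j(1+|\bar S|)$ in absolute value. It follows that
$$|Z|\le C\varepsilon^{K+1}e^{2|\bar S|}.\tag{16}$$
Concentration gives $\mathbb E\exp(2r|\bar S(G/\sqrt r)|)\le2e^{Cr}$, so $\|e^{2|\bar S|}\|_{(r)}\le C$.

**Step 2: the region $|z|>4\sqrt m$.** Inside $\mathcal E$, the $j$-th derivative of $\ln F$ is at most $C(\eta|z|^3)^j$ in absolute value, and $F\le e^{|z|^2/8}$ by (11). Outside $\mathcal E$ we have $\eta|z|^3\ge c_0$, so $|E_k|\le C(\eta|z|^3)^k\le C(\eta|z|^3)^{K+1}$. In both cases,
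$$|Z|\le C\eta^{K+1}e^{|z|^2/4}.\tag{17}$$
Moreover,
$$\big\|e^{|z|^2/4}\mathbf 1_{|z|>4\sqrt m}\big\|_{(r)}^r\le e^{-2rm}\,\mathbb Ee^{3|G|^2/8}=e^{-2rm}2^m\le1.\tag{18}$$
The two steps give $\|Z\|_{(r)}\le C\varepsilon^{K+1}$.

**Step 3: identification of the coefficients.** Fix the model and a multi-index $h$, and let $\Delta\to0$. In this step the constants may depend on both. Let $\chi_0$ be a smooth cutoff supported in $B_{c_0}$ and equal to $1$ near the origin. By (16) and (17),
$$\mathbb E\big[\chi_0(Y(\tau))H_h(Y(\tau)/\eta)\big]=\sum_{k\le K}\mathbb E[E_k(G)H_h(G)]+O(\eta^{K+1}).$$
Now apply Dynkin's formula $N_0+1$ times to $\chi_0(y)$ multiplied by the polynomial $s^{|h|/2}H_h(\sqrt{m/s}\,y)$. By the generating function of the Hermite polynomials, the same expectation equals
$$\sum_{N\le N_0}\partial^h_\zeta W_N(0)+O(\eta^{2N_0+2-|h|})=\sum_{k\le K}\mathbb E[P_k(G)H_h(G)]+O(\eta^{K+1})$$
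for large $N_0$. Both $E_k$ and $P_k$ are $\eta^k$ times a polynomial independent of $\Delta$. Comparing powers of $\eta$ shows that they have the same Hermite coefficients. Thus $E_k=P_k$ for $k\le K$, and taking formal logarithms gives $S_k^*=S_k$. ∎

### A.3 The Proofs

*Proof of Theorem 1.* Let $K=K_J$. Then $2K-2\le J<2K\le J+2$, so regularity of order $2J+6$ suffices for all uses of Lemmas 4 and 5. We have
$$\sum_{k\le K}P_k-\frac{p^{(J)}}q=\Omega-\sum_{N\le J}\sum_{k>K}T_{N,k},\qquad\Omega:=\sum_{J<N\le2K}T_{N,K}.$$
The two lemmas give
$$\|p\,\mathbf 1_{\mathcal E}-p^{(J)}-q\Omega\|_r\le C\varepsilon^{K+1}\|q\|_r,\qquad\|\Omega\|_{(r)}\le C\varepsilon^K.\tag{19}$$
This proves (i). Part (ii) follows from (i) with $r=1$ and from (12).

For (iii), put $\delta=c_0/4$. If $t\le s\le s'\le t'$ and $x_2$ lies in the closure of $\mathcal E_\delta(s,x_1)$, then regularity at $(s,x_1)$ gives
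$$\tfrac12\nu(s,x_1)\le\nu(s',x_2)\le2\nu(s,x_1).\tag{20}$$
Let $\vartheta_0=t$, and let $\vartheta_{i+1}$ be the first exit of $X$ from $\mathcal E_\delta(\vartheta_i,X(\vartheta_i))$ after $\vartheta_i$. Let $N_*$ be the number of these exits up to time $t'$. Applying Lemma 1 successively gives $\mathbb P(N_*\ge i)\le e^{-icm/\tau}$.

Fix $x'\in D\setminus\mathcal E$, and suppose that $X$ visits the closure of $\mathcal E_{\delta/2}(t,x')$ during $[t,t']$. If $N_*=0$, then (20) gives $\nu(t,x')\le4\nu_0$. This implies $|\nu_0^{-1/2}(x'-x)|\le2\delta\rho$, which contradicts $x'\notin\mathcal E$. So $N_*\ge1$. Repeated use of (20) also gives
$$\det\nu(t,x')\ge2^{-m(N_*+2)}\det\nu_0.$$
Lemma 3(a), with base point $(t,x')$, now yields
$$p(t',x'|t,x)\le C^m\|q\|_\infty\,\mathbb E\big[2^{m(N_*+2)/2};\ N_*\ge1\big]\le e^{-cm/\tau}\|q\|_\infty.$$
Interpolate this with (12), and use $\|q\|_\infty^{1-1/r}=r^{m/2r}\|q\|_r\le e^m\|q\|_r$. For small $\tau$ the result is
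$$\|p\,\mathbf 1_{\mathcal E^c}\|_r\le C\eta^{K+1}\|q\|_r.$$
Hence (19) holds without the indicator, which proves (iii). ∎

*Proof of Corollary 1.* Here the constants may depend on $m$, $T$, $D^c$ and the bounds in Assumption A.1. The starting points are regular with a common radius. Theorem 1(i) therefore leaves only $p$ on $\mathcal E^c$ to be estimated. The set $\mathcal E$ contains a Euclidean ball about $x$ of some fixed radius $2r_0$.

By polynomial growth, every $(s,x')$ with $s\le T+1$ is $(\rho',5)$-regular, where $\rho'=c(1+|x'|)^{-j}$ for a suitable $j$. We may also arrange that its ellipsoid lies within distance $r_0$ of $x'$. For $x'\notin\mathcal E$, apply Lemma 3(a) with base point $(t'-\Delta',x')$, where $\Delta'=\min(\Delta,c\rho'^2)$. For some $j'$ and every $k\ge2$,
$$p\le C\Delta^{-m/2}(1+|x'|)^{j'}\,\mathbb P\Big(\sup_{[t,t']}|X-x|\ge\tfrac12|x'-x|\Big)\le C_k\Delta^{(k-m)/2}\frac{(1+|x'|)^{j'}}{|x'-x|^k}.$$
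The last step uses the usual moment bound under linear growth. Take $k\ge\max(j',K_J,2)$. ∎

*Proof of Theorem 2.* Inequality (2) is (6), combined with $S_k^*=S_k$.

For (3), consider first $|z|\le4\sqrt m$. There $|R|\le Cm\tau^{(K+1)/2}\le C$, so
$$|p-\tilde p^{(K)}|=p\,|1-e^{-R}|\le Cm\tau^{(K+1)/2}p.$$
On the rest of $\mathcal E$, (11) gives
$$|p-\tilde p^{(K)}|\le q\,|R|\,e^{|z|^2/8}\le C\eta^{K+1}q\,e^{|z|^2/4}.$$
Integrate these bounds, and use (18), (12) and $\eta^{K+1}\le m\tau^{(K+1)/2}$. ∎

*Proof of Theorem 3.* Let $z_i(\theta)$ be the $i$-th standardized increment. Apply Lemma 1 under $\theta_0$, conditionally on the past at $t_{i-1}$, with $\delta=\eta\sqrt{128M/\Lambda}$. This choice satisfies $2\tau\le\delta\le1/2$ for small $c$. We obtain
$$\mathbb P\big(|z_i(\theta_0)|^2\ge128M/\Lambda\big)\le5^me^{-2M/\Lambda}\le\alpha/n.$$
Assumption A.2 gives $|z_i(\theta)|^2\le\Lambda|z_i(\theta_0)|^2$. With probability at least $1-\alpha$, therefore, $|z_i(\theta)|^2\le128M$ for all $i$ and $\theta$. For small $c$, every observation then lies in the relevant ellipsoid. Summing (2) over $i$ proves the uniform bound. Applying it at $\tilde\theta_n$ and at an arbitrary $\theta$ proves the last assertion. ∎

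*Proof of Theorem 4.* Let $K=K_J$. In these models (19) holds without the indicator. For (i) and (ii) it thus suffices to show that $\|\Omega\|_{(r)}\ge c\varepsilon^K$ for the relevant $r$.

(i) We first construct $\Upsilon$. Take a symmetric array of signs, independent over $i\le j\le k$. At three unit vectors, the associated form is a Rademacher sum whose squared coefficients add up to at most $6$. Apply Hoeffding's inequality and a union bound over triples from a $1/4$-net with at most $9^m$ points. With positive probability, the operator norm is at most $C\sqrt m$. The Hilbert–Schmidt norm is $m^{3/2}$, so division by $C\sqrt m$ gives $\Upsilon$.

By (13) and (14), $\Gamma_{2,3}=\kappa\eta\Upsilon(\zeta,\zeta,\zeta)/4$. Thus
$$\|\mathsf H\Gamma_{2,3}(G)\|_{L^2}=\tfrac{\sqrt6}4\kappa\eta\|\Upsilon\|_{HS}\ge c\varepsilon.$$
For $F=\sum_hF_h\zeta^h$ and a standard complex Gaussian vector $\Xi$,
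$$\mathbb E|\mathsf HF(G)|^2=\sum_hh!\,F_h^2=\mathbb E|F(\Xi)|^2.$$
Jensen's inequality and (15) then give $\|T_{2K,K}(G)\|_{L^2}\ge c\varepsilon^K$. The summands of $\Omega$ lie in different chaoses, so the same lower bound holds for $\Omega$. Since $\Omega$ has degree at most $3K$, hypercontractivity gives $\|\Omega\|_{(1)}=\mathbb E|\Omega(G)|\ge c\varepsilon^K$.

(ii) Write $\zeta=(\zeta_1,\zeta')$ and $F_0=\kappa\eta|\zeta'|^2/2$. Near the origin, the recursion (13) stops at $N=3$, and (14) becomes
$$\sum_Nv^NW_N=\exp\big(v^2F_0\zeta_1/2+v^3F_0^2/6\big).$$
Hence $\Omega=\mathsf H[F_0^K\pi(\zeta_1)]$, where the polynomial $\pi$ depends only on $J$ and has leading term $(\zeta_1/2)^K/K!$. Choose $z_1$, depending only on $J$, with $\mathsf H\pi(z_1)\ne0$. At $z=(z_1,0)$,
$$|\Omega|=(\kappa\eta/2)^K\,\mathbb E|G'|^{2K}\,|\mathsf H\pi(z_1)|\ge c\,\eta^K(m-1)^K,$$
where $G'$ is standard normal in $\mathbb R^{m-1}$. At this point $q=e^{-z_1^2/2}\|q\|_\infty$. So $\|\Omega\|_{(\infty)}\ge c\varepsilon^K$.

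(iii) By Itô's formula, $R_m(s)=|X(s/m)|^2$ satisfies $dR_m=\psi(R_m)\,ds+dM_m$, where $M_m$ is a martingale with $\mathbb E\langle M_m\rangle_\tau=O(1/m)$. Doob's and Gronwall's inequalities give $R_m(\tau)\to v(\tau)$ in probability, where $v'=\psi(v)$ and $v(0)=0$. Since $\psi\ge1$, with strict inequality on $(0,1]$, we have $v(\tau)>\tau$.

For Brownian motion the limit is $\tau$. The total variation norm of the difference of the two laws therefore tends to $2$. The coefficients of the two models have the same derivatives at the origin, so the models receive the same approximation. The triangle inequality finishes the proof. ∎
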